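# A multistep Steffensen-type method of order two at 2-regular singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a frozen $k$-step Steffensen-type family at a solution where the derivative is singular but 2-regular along some null direction. If the parameter $\alpha$ of the first step is a constant with $|\alpha|<2$, the convergence is only linear. We give an explicit rule for $\alpha$ that needs no further evaluation, factorization or rank decision. From a cone of starting points it yields order two for $k\ge3$, and R-order at least $(1+\sqrt5)/2$ for $k=2$. The kernel may have any dimension, the solution need not be isolated, and a strongly semismooth derivative suffices. Near a regular solution the rule returns $\alpha=-1$ and the order is $k+1$. For smooth finite systems with the usual divided differences, the admissible starting points have density one at the solution.

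**Keywords:** Steffensen-type methods, frozen divided differences, singular solutions, 2-regularity, order of convergence.

**Mathematics Subject Classification:** 65H10, 65J15.

## 1 Introduction

Newton's and Steffensen's methods converge quadratically to a solution $x^*$ of $F(x)=0$ when $F'(x^*)$ is invertible. Here $F:D\subseteq X\to X$, and $X$ is a real Banach space. Invertibility fails at turning points, at degenerate solutions of complementarity problems and on continua of solutions. Newton's method is then typically linear, with ratio $1/2$ [5, 7, 14].

Amat, Argyros, Busquier, Hernández-Verón and Martínez [1] considered the $k$-step family

$$
\begin{aligned}
x_n^{(1)}&=x_n+\alpha\,\Gamma_nF(x_n),\\
x_n^{(i+1)}&=x_n^{(i)}-\Gamma_nF(x_n^{(i)}),\qquad i=1,\dots,k-1,\\
x_{n+1}&=x_n^{(k)},
\end{aligned}
\tag{1}
$$

where $\Gamma_n=[x_n,x_n+F(x_n);F]^{-1}$. An iteration uses one factorization and no derivatives. They find that every $\alpha\ne\pm1$ loses one unit of order at a regular solution. We ask whether there are equations for which the other values are the right ones.

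Singular equations are of this kind, and the relevant values are $\alpha=\pm2$. A constant $\alpha=\pm2$ works at generic turning points when $k\geq4$, but it can break down. Our main result concerns the choice

$$
\alpha=\alpha_n=-2+\min\left\{1,\ \frac{\|F(x_n)\|\,\big|\log\|F(x_n)\|\big|}{\|\Gamma_nF(x_n)\|}\right\}.
\tag{2}
$$

Suppose that $F$ is 2-regular at $x^*$ along one null direction (condition (A.2) below). We prove that (1)–(2), with $k\ge3$, converges with order two from a cone around that direction. Near a regular solution it coincides with the member $\alpha=-1$, so no order is lost there.

Doubling the Newton step at a singular solution is a classical idea; see the survey [6].

- Decker and Kelley [2] obtain quadratic convergence for a one-dimensional kernel, with several Jacobians per cycle and a condition on the third derivative.
- Kelley and Suresh [10] shorten the doubled step slightly, which keeps the iterates away from the set where $F'$ is singular. They obtain orders below two with two Jacobians per cycle. Rule (2) builds on their idea.
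- Kelley [9] freezes the Jacobian and obtains orders below $(1+\sqrt5)/2$. Mannel [12] enlarges the starting domain of accelerated schemes, for a one-dimensional kernel, by a preliminary Newton-like step.
- For semismooth derivatives, Oberlin and Wright [13] obtain fast linear convergence.

Deflation [11] is quadratic at isolated zeros of polynomial systems, but it needs numerical ranks and higher derivatives. The recent endgame [8] is superlinear for polynomial systems of corank one. Both treat degenerate zeros that we do not cover. To our knowledge, order two at 2-regular solutions has not been obtained before with one factorization per iteration and no rank decision, even when Jacobians are available.

Section 2 contains the convergence analysis in Banach spaces and the effect of perturbations. Section 3 treats smooth systems: constant $\alpha=\pm2$, sharpness of the orders, efficiency, the set of starting points, and the conservative system of [1].

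## 2 Local convergence study for Banach spaces

We translate the solution to $x^*=0$ and put $J=F'(0)$ and $N=\ker J$. We write $A(x)$ for the operator that is inverted in (1), so $\Gamma_n=A(x_n)^{-1}$. Define

$$
\sigma_1=1+\frac\alpha2,\qquad \sigma_{i+1}=\sigma_i-\frac{\sigma_i^2}{2}.
$$

This is the recurrence of the chord method at a singular point [3].

We use the following conditions near $0$.

**(A.1)** $F$ is differentiable, $F(0)=0$, and there is a Lipschitz, positively homogeneous map $H:X\to L(X,X)$ such that
$$\|F'(x)-J-H(x)\|\le K\|x\|^2 .$$

**(A.2)** There are closed subspaces with $X=N\oplus M=Y\oplus J(X)$. Let $P$ and $Q=I-P$ be the projections onto $N$ and $M$, and let $\pi$ be the projection onto $Y$ along $J(X)$. For some unit vector $v\in N$, the operator $\pi H(v)|_N:N\to Y$ is invertible.

**(A.3)** $\|A(x)-F'(x)\|\le K\|F(x)\|$.

If $F$ is of class $C^3$, then (A.1) holds with $H(x)=F''(0)(x,\cdot)$. It also holds if $F'$ is Lipschitz and strongly semismooth at $0$, with $H$ the directional derivative of $F'$. Condition (A.2) is 2-regularity along $v$. If $F'$ is Lipschitz, (A.3) holds for the forward and the central divided differences of [1], called $dd1$ and $dd2$ there. It also allows $A=F'$.

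By (A.1) and the mean value inequality,

$$
F(y)=Jy+G(y),\qquad G(y)=\tfrac12H(y)y+O(\|y\|^3).
\tag{3}
$$

We work in the truncated cones

$$
W_\delta=\{x:\ 0<\|x\|<\delta,\ \ \|x/\|x\|-v\|<\delta\},\qquad \delta\le\delta_0 .
$$

For a point $x$ we write $s=\|x\|$, $\tau=\|F(x)\|$, $p=Px$, $A=A(x)$ and $\Gamma=A^{-1}$. The substeps from $x$ are $y_1,\dots,y_k=x'$, and $s',\tau'$ refer to $x'$. The constants in $C$, $O(\cdot)$ and $\asymp$ may depend on $F$, $K$, $v$, $k$ and a bound for $|\alpha|$, but not on $x$ or $\delta$. The number $\delta_0$ is decreased finitely many times.

**Lemma 1** *Under (A.1)–(A.3), for $x\in W_\delta$ we have*

$$
s^2\le C\tau,\qquad \|Qx\|\le C\tau,\qquad \tau\le C\delta s .
\tag{4}
$$

*Moreover, $A$ is invertible and, for all $y\in X$,*

$$
\|\Gamma y\|\le C\left(\|\pi y\|/s+\|y\|\right),\qquad \|Q\Gamma y\|\le C\|y\|.
\tag{5}
$$

**Proof.** By (3), $\pi F(x)=\frac12s^2(\pi H(v)v+O(\delta))$, and $\pi H(v)v\neq0$ by (A.2). This gives $s^2\le C\tau$. Since $J|_M$ is an isomorphism onto $J(X)$, we get $\|Qx\|\le C(\tau+s^2)\le C\tau$. Since $Qv=0$, we also get $\tau\le C(\|Qx\|+s^2)\le C\delta s$. Consequently

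$$
A=J+H(p)+O(\tau)=J+s\,(H(v)+O(\delta)).
\tag{6}
$$

Write $A$ in blocks from $N\oplus M$ to $Y\oplus J(X)$ and divide the first row by $s$. The result is

$$
\begin{pmatrix}\pi H(v)|_N&\pi H(v)|_M\\0&J|_M\end{pmatrix}+O(\delta),
$$

which has a bounded inverse. This proves the first estimate in (5). If $w=\Gamma y$, then $JQw=y-(A-J)w$. Hence $\|Qw\|\le C(\|y\|+s\|w\|)\le C\|y\|$. □

**Lemma 2** *Assume (A.1)–(A.3), and that $|\alpha|\le2$ or $H$ is linear. For $x\in W_{\delta_0}$ and $1\le i\le k$,*

$$
\Gamma F(x)=\tfrac12x+O(\tau),\qquad y_i=\sigma_ix+O(\tau).
\tag{7}
$$

*Furthermore, with $t_0=\tau+s\max_{i\le k}|\sigma_i|$,*

$$
\tau'\le C\,(s^{k-1}\tau+t_0^2).
\tag{8}
$$

**Proof.** Let $y=\sigma p+w$, with $\sigma$ bounded and $w=O(\tau)$, and suppose that $\sigma\ge0$ or $H$ is linear. By (3), (4) and (6), both $F(y)$ and $A(\frac12\sigma^2p+w)$ are equal to

$$
Jw+\tfrac12\sigma^2H(p)p+O(s\tau).
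$$

Since $\|\Gamma\|\le C/s$, it follows that $\Gamma F(y)=\frac12\sigma^2p+O(\tau)$. Now $x=p+O(\tau)$, and all $\sigma_i$ are nonnegative when $|\alpha|\le2$. So (7) follows by induction.

From $F(y)=AQy-(A-J)Qy+G(y)$ we obtain, for every small $y$,

$$
y-\Gamma F(y)=Py+\Gamma\big((A-J)Qy-G(y)\big).
\tag{9}
$$

Thus (5) gives $\|Qy_{i+1}\|\le C(s\|Qy_i\|+\|y_i\|^2)$. By (4) and (7), $\|Qy_1\|\le C\tau$ and $\|y_i\|\le Ct_0$. Therefore $\|Qx'\|\le C(s^{k-1}\tau+t_0^2)$. Finally, $\tau'\le C(\|Qx'\|+s'^2)$ by (3). □

From now on $s_n=\|x_n-x^*\|$ and $\tau_n=\|F(x_n)\|$. We begin with constant parameters.

**Theorem 1** *Assume (A.1)–(A.3), let $k\ge2$, and let $\alpha$ be constant. There is $\delta>0$ with the following properties.*

*(a) If $|\alpha|<2$ and $x_0\in W_\delta$, then method (1) is well defined and converges to $x^*$, with $s_{n+1}/s_n\to\sigma_k\in(0,1/2]$.*

*(b) If $|\alpha|>2$ and $H$ is linear, then $s_{n+1}/s_n\to|\sigma_k|>0$ for every sequence of iterates that tends to $x^*$ inside $W_\delta\cup(-W_\delta)$.*

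**Proof.** Here constants may depend on $\alpha$. We have $\sigma_2=(4-\alpha^2)/8$, and the map $\sigma\mapsto\sigma-\sigma^2/2$ preserves $(0,1/2]$ and $(-\infty,0)$. So $\sigma_k\in(0,1/2]$ in (a) and $\sigma_k<0$ in (b). If $H$ is linear, (A.2) also holds for $-v$.

By Lemma 2, $x'=\sigma_kx+O(\tau)$ and $\tau'\le Cs^2$. Hence $s'\ge|\sigma_k|s/2$ and $\tau'/s'\le Cs$. As long as the iterates remain in the cones, this gives $s_{n+1}/s_n=|\sigma_k|+O(s_{n-1})$, which proves (b).

In case (a), $s'\le3s/4$, and the direction $x/s$ moves by $O(\tau/s)$. The first move is $O(\delta)$, and the later ones add up to $O(\sum s_n)=O(\delta)$. For small $\delta$, induction keeps all iterates in $W_{\delta_0}$. □

The main result is the following.

**Theorem 2** *Assume (A.1)–(A.3) and let $k\ge2$. There is $\delta>0$ such that, for every $x_0\in W_\delta$, method (1)–(2) is well defined and converges to $x^*$. For all $n\ge1$:*

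*(a) If $k\ge3$, then*
$$s_{n+1}\asymp s_n^2\log(1/s_n),\qquad s_n\le s_0^{\,2^{n-2}} .$$
*In particular, the order is two.*

*(b) If $k=2$, then $s_{n+2}\le Cs_{n+1}s_n$. In particular, the R-order is at least $(1+\sqrt5)/2$.*

**Proof.** *One iteration.* Let $x\in W_\delta$ with $\delta\le\delta_0$, and put

$$
\ell=\log(1/\tau),\qquad t=\min\{s,\tau\ell\}.
$$

By (4),

$$
\tau/t=\max\{\tau/s,\,1/\ell\}\le C/\log(1/\delta),
$$

so this quotient is small. By (7), $\|\Gamma F(x)\|\asymp s$. Rule (2) therefore gives $0<\sigma_1\le1/2$ and $\sigma_1s\asymp t$. Since $(3/4)^{k-1}\sigma_1\le\sigma_i\le\sigma_1$, we have $\sigma_ks\asymp t_0\asymp t$. Lemma 2 now yields

$$
s'\asymp t,\qquad s'\le s,\qquad
\left\|\frac{x'}{s'}-\frac xs\right\|\le C\,\frac\tau t,\qquad
\tau'\le C(s^{k-1}\tau+t^2).
\tag{10}
$$

Using $k\ge2$ and $s\le C\tau^{1/2}$, and decreasing $\delta_0$, we obtain

$$
\tau'\le Ct^{3/2}\left((\tau/t)^{3/2}+t^{1/2}\right)\le s'^{\,3/2}.
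\tag{11}
$$

Suppose in addition that $\tau\le s^{3/2}$. Since $\tau\ge s^3$ by (4), we have

$$
\tfrac32\log(1/s)\le\ell\le3\log(1/s).
$$

Then $t=\tau\ell$ and $s'\le s^{4/3}$, and the direction moves by at most $C/\log(1/s)$.

*The iterates remain in the cone.* Fix $\delta_0$ and let $x_0\in W_\delta$. The first iteration moves the direction by at most $C/\log(1/\delta)$. By (11), every later iterate satisfies $\tau_n\le s_n^{3/2}$, as long as the previous ones lie in $W_{\delta_0}$. Hence $\log(1/s_n)\ge(4/3)^{n-1}\log(1/\delta)$ for $n\geq1$. The total change of direction is at most

$$
\frac{C}{\log(1/\delta)}\Big(1+\sum_{n\ge1}(3/4)^{n-1}\Big).
$$

For small $\delta$ this is less than $\delta_0-\delta$. By induction all iterates lie in $W_{\delta_0}$, they converge to $x^*$, and

$$
s_{n+1}\asymp\tau_n\ell_n,\qquad \ell_n:=\log(1/\tau_n)\asymp\log(1/s_n),\qquad n\ge1.
\tag{12}
$$

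*Case $k\ge3$.* Since $s^2\le C\tau\le Ct$, (10) gives $\tau'\le Ct^2\le Cs'^2$. Together with (4), this shows that $\tau_n\asymp s_n^2$ for $n\geq1$. The first assertion follows from (12).

Put $\lambda_n=\log(1/s_n)$. For $n\geq1$ and small $\delta$,

$$
2\lambda_n-\log\lambda_n-C\le\lambda_{n+1}\le2\lambda_n .
$$

The upper bound gives $\log\lambda_j\le\log\lambda_1+j$. Summing the lower bound, we obtain

$$
\frac{\lambda_n}{2^n}\ge\frac{\lambda_1}2-\sum_{j\ge1}\frac{\log\lambda_1+j+C}{2^{j+1}}\ge\frac{\lambda_1}4\ge\frac{\lambda_0}4,
$$

which is the second assertion.

*Case $k=2$.* By (10) and (12),

$$
s_{n+2}\le C\ell_{n+1}\left(s_n\,s_{n+1}/\ell_n+s_{n+1}^2\right).
$$

We have $\ell_{n+1}\le C\ell_n$, because $\tau_n^2\le Cs_{n+1}^2\le C\tau_{n+1}$. We also have $\ell_{n+1}s_{n+1}\le s_{n+1}^{3/4}\le s_n$. This proves (b). □

**Remark 1** Suppose instead that $J$ is invertible, and that (A.1) and (A.3) hold. Near $x^*$ we have $\|\Gamma F(x)\|\le C\tau$, so (2) returns $\alpha_n=-1$. The identity

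$$
y-\Gamma F(y)=\Gamma((A-J)y-G(y))
$$

then gives $s_{n+1}\le Cs_n^{k+1}$. This holds for $dd1$ as well as $dd2$; in Table 1 of [1] the roles of $\alpha=\pm1$ appear to be interchanged. The user therefore need not know whether the solution is singular.

A small perturbation can split or destroy a singular solution. The next result shows that the method still reaches the level of the perturbation in a doubly logarithmic number of iterations.

**Theorem 3** *Assume (A.1)–(A.3) and let $k\ge3$. There are $\delta,C>0$ with the following property. Let $x_0\in W_\delta$ and $0<\eta\le s_0^3$. Apply (1)–(2) to $\tilde F$ and $\tilde A$, where, near $x^*$,*

$$
\|\tilde F(x)-F(x)\|\le\eta,\qquad \|\tilde A(x)-F'(x)\|\le K(\|F(x)\|+\eta).
$$

*Then, for some $n\le\log_2\log(1/\eta)+2$, the iterate $x_n$ is well defined and satisfies*

$$
\|x_n-x^*\|\le C\sqrt\eta,\qquad \|\tilde F(x_n)\|\le C\eta .
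$$

**Proof.** We keep the notation $\tau=\|F(x)\|$. If $x\in W_{\delta_0}$ and $\eta\le s^2$, then $\eta\le C\tau$, so Lemma 1 holds for $\tilde A$. By (5), the perturbation of $F$ adds to each substep a vector of norm $O(\eta/s)$ whose $Q$-component is $O(\eta)$.

While $\eta\le s^3$, this vector is $O(\tau)$, and $\|\tilde F(x)\|\asymp\tau$. Hence (10) holds, with its last estimate replaced by $\tau'\le C(t^2+\eta)$. If $t^2\le\eta$, then $x'$ is the required iterate. Otherwise $\tau'\le Ct^2$, and the proof of Theorem 2(a) continues unchanged.

Thus, within $\log_2\log(1/\eta)+1$ iterations, we either finish or reach a point $x\in W_{\delta_0}$ with $s^3<\eta$ and $\tau\le Cs^2$. If $s^2\le\eta$ or $\tilde F(x)=0$, this point is the required iterate.

Otherwise $s^3<\eta<s^2$. Let $u=\tilde A^{-1}\tilde F(x)$, so that $y_1=(x-2u)+(\alpha+2)u$. By (7) and (2), the two terms are $O(s^2+\eta/s)$ and $O(s^2\log(1/s))$ respectively. Both are $O(\sqrt\eta)$, and $Qy_1=O(s^2)$. By (9) and (5),

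$$
\|y_{i+1}\|\le C\Big(\|y_i\|+\frac{\|y_i\|^2+\eta}{s}\Big),\qquad
\|Qy_{i+1}\|\le C(s\|Qy_i\|+\|y_i\|^2+\eta).
$$

So $y_i=O(\sqrt\eta)$ and $Qy_i=O(\eta)$ for $2\le i\le k$. By (3), $x'$ is the required iterate. □

Nothing is claimed about the iterates after this level is reached.

**Remark 2** Oberlin and Wright [13] write a complementarity problem for a smooth map $f$ as

$$
F_i(x)=2x_if_i(x)-\min\{0,x_i+f_i(x)\}^2=0 .
$$

The derivative of $F$ is strongly semismooth, and it is singular at every degenerate solution. At solutions that satisfy (A.2), Theorem 2 raises their fast linear convergence to order two.

## 3 Application for nonlinear systems of equations

In this section $X=\mathbb R^m$, and we add one condition.

**(A.4)** $F$ is of class $C^4$, and there is a linear map $E:X\to L(X,X)$ such that
$$\|A(x)-F'(x)-E(F(x))\|\le K\|x\|\,\|F(x)\| .$$

For $dd1$, the $j$-th column of $A(x)$ is

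$$
\int_0^1\partial_jF(x+h_1e_1+\dots+h_{j-1}e_{j-1}+\theta h_je_j)\,d\theta,\qquad h=F(x).
$$

Taylor's formula gives (A.4), with

$$
E(h)e_j=\sum_{i<j}h_i\,\partial_i\partial_jF(0)+\tfrac12h_j\,\partial_j^2F(0).
$$

The same argument applies to $dd2$ and to the symmetrized divided differences of [4].

### 3.1 R-order of convergence

Write $F(y)=Jy+B(y,y)+T(y,y,y)+O(\|y\|^4)$, with $B$ and $T$ symmetric. For $p\in N$ with direction close to $\pm v$, define

$$
L(p)=2\pi B(p,\cdot)|_N,\qquad a(p)=L(p)^{-1}\pi T(p,p,p),\qquad b(p)=L(p)^{-1}\pi E(B(p,p))p .
$$

The maps $a$ and $b$ take values in $N$ and are homogeneous of degree two. Put

$$
c_{-2}=a(v)+b(v),\qquad c_2=3b(v)-a(v).
$$

**Lemma 3** *Assume (A.1)–(A.4), and let $k\geq2$ and $x\in W_{\delta_0}$ with $\|Qx\|\le s^{9/4}$. Then $Qy_2=O(s^3)$ and*

$$
y_i=\sigma_ip+w_i+O(s^{9/4}),
$$

*where, with $a=a(p)$ and $b=b(p)$,*

$$
w_1=-\frac\alpha2(a+b),\qquad w_{i+1}=(1-\sigma_i)w_i-\Big(\sigma_i^3-\frac32\sigma_i^2\Big)a+\frac{\sigma_i^2}2\,b .
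$$

*In particular, for $i\ge2$ we have $w_i=a+b$ if $\alpha=-2$, and $w_i=3b-a$ if $\alpha=2$.*

**Proof.** We have $F(x)=B(p,p)+O(s^{9/4})$. Hence

$$
A=J+2B(p,\cdot)+3T(p,p,\cdot)+E(B(p,p))+O(s^{9/4}).
$$

Let $y=\sigma p+w+z$, where $w\in N$, $w=O(s^2)$ and $z=O(s^{9/4})$. Put

$$
\nu=\sigma w+\Big(\sigma^3-\frac32\sigma^2\Big)a-\frac{\sigma^2}2b .
$$

Expanding, we find

$$
F(y)-A\Big(\frac{\sigma^2}2p+\nu+z\Big)=\Delta+O(s^{13/4}),
$$

where

$$
\Delta=2B(p,\sigma w-\nu)+\Big(\sigma^3-\frac32\sigma^2\Big)T(p,p,p)-\frac{\sigma^2}2E(B(p,p))p .
$$

Here $\Delta=O(s^3)$, and $\pi\Delta=0$ by the choice of $\nu$. By (5), $\Gamma F(y)$ differs from $\frac12\sigma^2p+\nu+z$ by a vector of norm $O(s^{9/4})$ whose $Q$-component is $O(s^3)$. Apply this to $y=x$, with $\sigma=1$ and $w=0$, and then to $y_1,\dots,y_{k-1}$. □

We can now treat the two constant values left open by Theorem 1.

**Theorem 4** *Assume (A.1)–(A.4), $\dim N=1$ and $k\ge4$. Let $\alpha=\pm2$ be constant, with $c_\alpha\ne0$. If $x_0\ne0$ is small enough and $\|Qx_0\|\le\|x_0\|^{9/4}$, then method (1) is well defined and converges to $x^*$, with*

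$$
s_{n+1}/s_n^2\to\|c_\alpha\|.
$$

**Proof.** Small points with $\|Qx\|\le s^{9/4}$ lie in $\pm W_{\delta_0}$. For $i\geq2$, Lemma 3 gives

$$
y_i=\|p\|^2c_\alpha+O(s^{9/4}).
$$

It remains to show that $x'$ lies in the same region.

Since $\dim N=1$, we can write $Py_i=\theta p$ with $\theta=O(s)$. From $B(p,p)=\frac12Ap+O(s^3)$, $Qp=0$ and (5), we obtain $Q\Gamma B(Py_i,Py_i)=O(s^5)$. Moreover,

$$
G(y_i)=B(Py_i,Py_i)+O(s^2\|Qy_i\|+s^6).
$$

Then (9) gives $\|Qy_{i+1}\|\le C(s\|Qy_i\|+s^5)$. Starting from $Qy_2=O(s^3)$ and using $k\ge4$, we get $Qx'=O(s^5)$. Since $s'^{\,9/4}\asymp s^{9/2}$, we have $\|Qx'\|\le s'^{\,9/4}$ for small $s$. □

**Remark 3** The condition $c_\alpha\neq0$ cannot be dropped. Take $F(\xi,\zeta)=(\xi^2,\zeta+\zeta^2)$ with $dd2$, which here equals $F'$. For $\alpha=\pm2$, $k\ge2$ and small $\xi,\zeta\ne0$,

$$
x'=\big(0,\ -3\cdot2^{k-2}\zeta^k(1+O(\zeta))\big).
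$$

So $F(x')\neq0$ while $A(x')$ is singular, and the method breaks down. Theorem 2 does apply to this system.

The next result shows that, in general, neither more steps nor another bounded rule for $\alpha$ can improve the order in Theorem 2(a).

**Proposition 1** *Assume (A.1)–(A.4), $J=0$ and $k\geq2$, and suppose that neither $c_{-2}$ nor $c_2$ is a multiple of $v$. For each $\alpha_0>0$ there are $\delta,c>0$ such that $\|x'\|\ge c\|x\|^2$ for all $x\in W_\delta$ and all $|\alpha|\le\alpha_0$.*

**Proof.** Otherwise there are points $x\to0$, with directions tending to $v$, and parameters tending to some $\bar\alpha$, such that $x'/s^2\to0$. Here $Q=0$, so Lemma 3 gives

$$
\sigma_kx/s^2+w_k/s^2\to0 .
$$

Since $w_k/s^2$ is bounded, $\sigma_k\to0$, and so $\bar\alpha=\pm2$. Then $w_k/s^2\to c_{\bar\alpha}$, which must be a multiple of $v$. This is a contradiction. □

Such systems exist for every $m\ge2$. Indeed, $a(v)$ can be prescribed through the cubic term, on which $b(v)$ does not depend.

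**Remark 4** The order in Theorem 2(b) is also attained. Take $F(\xi,\zeta)=(\xi^2,\zeta+\xi\zeta)$, $A=F'$, $k=2$ and rule (2). Let $\xi>0$ be small, with $\xi^2\le|\zeta|$ and $\tau\le s^{3/2}$. Then $\tau\asymp|\zeta|$, and a direct computation gives $\zeta'=-\xi\zeta(1+o(1))$. Since $\xi'^2\le C\tau^2\ell^2=o(s\tau)$, the same inequalities hold at $x'$. Hence $\tau_{n+1}\asymp s_n\tau_n$, and (12) gives $s_{n+2}\asymp s_{n+1}s_n$.

### 3.2 Operational cost and efficiency

According to [1], an iteration of (1) costs

$$
\mu(k,m)=\tfrac13(m^3+3km^2-m)
$$

products and quotients. Rule (2) adds two norms and a few scalar operations, which we neglect. The efficiency index is the order raised to the power $1/\mu$.

At the singular solutions considered here, the members $\alpha=\pm1$ have index $1$. Rule (2) guarantees

$$
\Big(\tfrac{1+\sqrt5}2\Big)^{1/\mu(2,m)}\quad\text{for }k=2,\qquad\qquad 2^{1/\mu(k,m)}\quad\text{for }k\ge3 .
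$$

For $m\ge2$ we have

$$
\frac{\mu(3,m)}{\mu(2,m)}\le\frac75<\frac{\log2}{\log\frac{1+\sqrt5}2}.
$$

So the best guaranteed index is obtained with $k=3$, for every $m\geq2$. At a regular solution, by contrast, the best $k$ grows with $m$.

### 3.3 Dynamics near the solution

For smooth systems, neither the direction $v$ nor a preliminary phase is needed. From almost every direction, rule (2) first selects $\alpha_0=-1$, and that iteration lands in a suitable cone. The argument adapts the one Griewank [5] used for Newton's method.

**Theorem 5** *Assume (A.1)–(A.4) and let $k\ge2$. There is an open set $\mathcal B$, of Lebesgue density one at $x^*$, with the following property. For $x_0\in\mathcal B$, method (1)–(2) is well defined and converges to $x^*$. Its order is two if $k\ge3$, and its R-order is at least $(1+\sqrt5)/2$ if $k=2$.*

**Proof.** Call $p\in N$ *admissible* if $\det L(p)\neq0$, the determinant being taken in fixed bases. It is a homogeneous polynomial in $p$ that does not vanish at $v$. Theorem 2 applies to each admissible direction. If $J=0$, these directions form an open set of full measure, and we take for $\mathcal B$ the union of their cones.

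Let $J\neq0$, and let $x=se$ with $\|e\|=1$. By (A.4),

$$
A=J+s\Lambda(e)+O(s^2),\qquad \Lambda(e)=2B(e,\cdot)+E(Je).
$$

Suppose that $\pi\Lambda(e)|_N$ is invertible. The block argument of Lemma 1 gives (5) for small $s$, locally uniformly in $e$. For $z\in X$, let $w(e,z)$ be the unique solution of

$$
Jw=Jz,\qquad \pi\Lambda(e)w=\pi B(z,z).
$$

If $y=sz+\hat y$ with $\hat y=O(s^2)$, then

$$
F(y)-A(sw+\hat y)=s^2\big(B(z,z)-\Lambda(e)w\big)+O(s^3).
$$

The bracket lies in $J(X)$, so (5) gives $\Gamma F(y)=s\,w(e,z)+O(s^2)$.

In particular $\Gamma F(x)=O(s)$. If $Je\neq0$, then $\tau\asymp s$, and (2) selects $\alpha_0=-1$ for small $s$. Hence

$$
x'=sR(e)+O(s^2),
$$

where $R(e)=z_k$ is defined by $z_0=e$ and $z_{i+1}=z_i-w(e,z_i)$. The map $R$ is rational, homogeneous of degree one, and takes values in $N$. Since $w(v,\sigma v)=\frac12\sigma^2v$, the vector $R(v)$ is a positive multiple of $v$. Thus the rational function $\det L(R(e))$ is not identically zero.

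Consequently, the directions $e$ for which $Je\ne0$, $\pi\Lambda(e)|_N$ is invertible and $R(e)$ is admissible form an open set of full measure. Each such direction has an open truncated cone around it that one iteration maps into the cone of Theorem 2 around $R(e)/\|R(e)\|$. Let $\mathcal B$ be the union of these truncated cones. Every compact set of such directions is covered by finitely many of them, so $\mathcal B$ has density one. □

### 3.4 An example

Consider the conservative system of [1] with a load parameter $\lambda>0$:

$$
x''+\lambda(1+x^3)=0,\qquad x(0)=x(1)=0 .
$$

Central differences with $h=1/(m+1)$ and $\kappa=\lambda h^2$ give

$$
F_i(\mathbf x)=x_{i-1}-2x_i+x_{i+1}+\kappa(1+x_i^3),\qquad i=1,\dots,m,
$$

with $x_0=x_{m+1}=0$. Let $\mathbf x^*$ be a positive solution at which the Jacobian has a positive unit null vector $v$. This is the situation at the critical load, where the branch of minimal solutions turns.

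The Jacobian is symmetric, tridiagonal and irreducible. So $N=\mathbb Rv$, and we may take for $\pi$ the orthogonal projection onto $N$. Condition (A.2) holds, because

$$
v^{T}B(v,v)=3\kappa\sum_ix_i^*v_i^3>0 .
$$

For $dd1$ we have $E(g)=3\kappa\operatorname{diag}(x_i^*g_i)$, and therefore

$$
c_{-2}=\frac{\sum_i\big(1+9\kappa (x_i^*)^2\big)v_i^4}{6\sum_ix_i^*v_i^3}\;v\neq0 .
$$

For $dd2$ we have $E=0$, and the same formula holds without the term $9\kappa(x_i^*)^2$.

For every $m$, and for both divided differences, we obtain the following.

- The members $\alpha=\pm1$ converge linearly from a cone around $v$, with ratios $3/8$, $39/128$ and $8463/32768$ for $k=2,3,4$ (Theorem 1).
- The member $\alpha=-2$ with $k\ge4$ converges Q-quadratically from the region of Theorem 4.
- Rule (2) with $k\geq3$ converges with order two from a set of density one (Theorem 5).

## References

[1] S. Amat, I. K. Argyros, S. Busquier, M. A. Hernández-Verón, E. Martínez. A multistep Steffensen-type method for solving nonlinear systems.

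[2] D. W. Decker, C. T. Kelley. Convergence acceleration for Newton's method at singular points. *SIAM J. Numer. Anal.* 19 (1982) 219–229.

[3] D. W. Decker, C. T. Kelley. Sublinear convergence of the chord method at singular points. *Numer. Math.* 42 (1983) 147–154.

[4] M. Grau-Sánchez, M. Noguera, S. Amat. On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods. *J. Comput. Appl. Math.* 237 (2013) 363–372.

[5] A. Griewank. Starlike domains of convergence for Newton's method at singularities. *Numer. Math.* 35 (1980) 95–111.

[6] A. Griewank. On solving nonlinear equations with simple singularities or nearly singular solutions. *SIAM Rev.* 27 (1985) 537–563.

[7] A. F. Izmailov, A. S. Kurennoy, M. V. Solodov. Critical solutions of nonlinear equations: local attraction for Newton-type methods. *Math. Program.* 167 (2018) 355–379.

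[8] M. Karapetyants, V. Kolmogorov, J. Zapata. A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329 (2026).

[9] C. T. Kelley. A Shamanskii-like acceleration scheme for nonlinear equations at singular roots. *Math. Comp.* 47 (1986) 609–623.

[10] C. T. Kelley, R. Suresh. A new acceleration method for Newton's method at singular points. *SIAM J. Numer. Anal.* 20 (1983) 1001–1009.

[11] A. Leykin, J. Verschelde, A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. *Theoret. Comput. Sci.* 359 (2006) 111–122.

[12] F. Mannel. On the convergence of Broyden's method and some accelerated schemes for singular problems. *IMA J. Numer. Anal.* 43 (2023).

[13] C. Oberlin, S. J. Wright. An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems. *Math. Program.* 117 (2009) 355–386.

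[14] G. W. Reddien. On Newton's method for singular problems. *SIAM J. Numer. Anal.* 15 (1978) 993–996.
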